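# Influence Functions for Overlapping Distributions: Minimax Rates for Functionals of Densities that Share Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth integral functionals of several $s$-Hölder densities, each defined on its own subset of the variables. Entropies and divergences are the case where all the subsets coincide. Under a mild nondegeneracy condition, we find the minimax rate up to logarithms for every pattern of subsets. It is $n^{-\gamma}$ with
$$\gamma=\min\Big\{\frac12,\ \frac{4s}{4s+w},\ \frac{3s}{2s+\theta}\Big\},$$
where $w$ and $\theta$ are explicit measures of the overlap of two and of three densities. The third term is absent from the classical theory, and can be strictly the smallest. We also give an explicit quartic functional whose best polynomial-time rate is slower than its minimax rate, assuming that noisy 3-XOR is hard.

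## 1 Introduction

Entropies, divergences and mutual informations are built by integrating a smooth function of one or more densities. Often these densities do not live on the same space. The conditional Tsallis mutual information of Kandasamy et al. [1], for instance, is built from $\int p_{XYZ}^{\alpha}p_{XZ}^{1-\alpha}p_{YZ}^{1-\alpha}p_Z^{\alpha-1}$. Similar integrals normalise a product of densities learned from data sets that record different variables.

The guarantees in [1] involve a single dimension $d$, and the lower bound comes from the second order term of the Von Mises expansion. This suggests a question. *When the densities share only some of their variables, which dimension governs the rate, and does the second order term still determine it?*

The ambient dimension turns out to play no role, and the second order term is not always decisive. The simplest example is the triangle
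$$\int f_1(x,y)\,f_2(x,z)\,f_3(y,z)\,dx\,dy\,dz,\qquad x,y,z\in[0,1]^q .$$
It can be estimated at the parametric rate once $s>q/4$. Below this threshold its second order term suggests the rate $n^{-4s/(4s+q)}$. The true rate is the slower $n^{-3s/(2s+q)}$, up to logarithms.

Our contributions are the following.

1. We show that, with a suitable pilot, the first order data-split (DS) estimator of [1] has its usual rate with $d$ replaced by the pairwise overlap $w$.
2. We construct a third order estimator that attains $n^{-\gamma}$ up to logarithms, for any number of densities and any overlap pattern. It is asymptotically normal at the parametric rate when $s>w/4$.
3. We prove a matching lower bound. Its new term comes from the absence of certain cycles in a sparse random graph.
4. We determine the best polynomial-time exponent of one quartic functional under a standard hardness conjecture. It is strictly smaller than $\gamma$.

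**History:** For one density in dimension $d$, the exponent $\min\{1/2,4s/(4s+d)\}$ goes back to Bickel and Ritov [2], Birgé and Massart [3] and Laurent [4]. Kerkyacharian and Picard [5] reached it at low smoothness by estimating the cubic term, which in their setting is never harder than the quadratic one. Krishnamurthy et al. [6] obtained the threshold $d/4$ for $\int f^\alpha g^\beta$. General functionals of two distributions were treated in [1] by first order methods, which need $s\ge d/2$ for the parametric rate. Our higher order corrections, and their truncation by total resolution, follow [5] and Robins et al. [7].

## 2 Preliminaries

Fix nonempty sets $S_1,\dots,S_k\subseteq\{1,\dots,d\}$ and a function $\nu\in C^\infty((0,\infty)^k)$. For densities $f_j$ on $[0,1]^{S_j}$, we consider
$$T(f)=\int_{[0,1]^d}\nu\big(f_1(x_{S_1}),\dots,f_k(x_{S_k})\big)\,dx. \tag{1}$$
We observe $k$ independent samples, the $j$th consisting of $n$ independent draws from $f_j$.

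**Definition (Bounded Hölder class).** Fix $s,L>0$ and $0<B'<1<B$. A density lies in $\Sigma$ if it takes values in $[B',B]$ and its derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

We assume that every $f_j$ lies in $\Sigma$. Constants $c,C$ depend only on $\nu$, $d$, the sets $S_j$ and the parameters of $\Sigma$.

**Definition (Overlaps).** A tuple $\mathbf j=(j_1,\dots,j_e)$, with repetitions allowed, is *active* if $\partial_{\mathbf j}\nu\not\equiv0$. Put $w_{ij}=|S_i\cap S_j|$. For a triple $\mathbf j$, let $\underline w_{\mathbf j}$ be the mean of the two smallest of its three pairwise overlaps, and put
$$v_{\mathbf j}=|S_{j_1}|+|S_{j_2}|+|S_{j_3}|-|S_{j_1}\cup S_{j_2}\cup S_{j_3}|,\qquad \theta_{\mathbf j}=\min\{v_{\mathbf j}/3,\ \underline w_{\mathbf j}\}.$$
Then $w$ is the maximum of $w_{ij}$ over active pairs, and $\theta$ is the maximum of $\theta_{\mathbf j}$ over active triples, or $0$ if there are none.

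Subtuples of active tuples are active. Hence $v_{\mathbf j}\le 3w$ for active triples, and $\theta\le w$. We assume $w\ge1$, since otherwise $T$ is constant.

For the lower bound we call $\nu$ *regular* if each derivative of order two or three is either identically zero or nonzero at $\mathbf 1=(1,\dots,1)$. All products of powers are regular, as are the integrands of the Shannon entropy and the KL divergence. Some such condition is needed: $\nu=y_1y_2(y_3-1)$ gives $T\equiv0$ when $S_3$ is disjoint from $S_1\cup S_2$.

For a tuple $g$ of positive functions, let $G_j(\cdot;g)$ be the integral of $\partial_j\nu(g)$ over the variables outside $S_j$. The influence functions are $\psi_j(\cdot;g)=G_j-\int G_jg_j$. With $\Delta_j=f_j-g_j$, the Von Mises expansion is
$$T(f)=T(g)+\sum_j\int\psi_j(\cdot;g)f_j+R_2,\qquad R_2=\sum_{e=2}^3\frac1{e!}\sum_{\mathbf j}\int\partial_{\mathbf j}\nu(g)\prod_{r=1}^e\Delta_{j_r}+R_4. \tag{2}$$

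## 3 Estimating Functionals

Split each sample into six folds of size $n/6$, numbered $0,\dots,5$.

**Reduction to step functions.** We use Alpert's multiwavelets [8]. On $[0,1]^{S_j}$, let $V_\ell$ consist of the functions that are polynomials of degree less than $s$ on each dyadic cube of side $2^{-\ell}$. Fix an orthonormal basis of $V_1\ominus V_0$. An index $\lambda$ consists of a level $|\lambda|=\ell\ge0$ and a basis element $\pi$, and we put $\pi_\lambda(x)=\pi(2^\ell x\bmod 1)$. At level $0$ we also include an orthonormal basis of $V_0$.

Let $c_{j\lambda}$ be the step function equal to $|I|^{-1}\int_If_j\pi_\lambda$ on each cube $I$ of level $|\lambda|$. Orthogonality and Taylor's theorem give
$$f_j=\sum_\lambda c_{j\lambda}\pi_\lambda,\qquad \|c_{j\lambda}\|_\infty\le C_02^{-s|\lambda|},\qquad \|\pi_\lambda\|_\infty\le C.$$
Replacing $f_j$ by the empirical measure of fold $r$ gives an unbiased estimate $\tilde c^{(r)}_{j\lambda}$.

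**The pilot.** The functional sees $f_j$ only through products of functions of at most $w$ variables. Let $\mathcal A_j$ consist of the singletons of $S_j$ and the sets $S_i\cap S_j$ with $(i,j)$ active. Define the cut norm
$$\|g\|_{(j)}=\sup\Big\{\Big|\int g\prod_{A\in\mathcal A_j}u_A(x_A)\Big| : \|u_A\|_\infty\le1\Big\}.$$
If $2^{|\lambda|}\le n^{1/(2s+w)}$, let $\hat c_{j\lambda}$ be closest to $\tilde c^{(0)}_{j\lambda}$ in this norm among the step functions of level $|\lambda|$ bounded by $C_02^{-s|\lambda|}$. Otherwise let $\hat c_{j\lambda}=0$. The pilot is $\hat f_j=\sum_\lambda\hat c_{j\lambda}\pi_\lambda$, and we write $D_{j\lambda}=c_{j\lambda}-\hat c_{j\lambda}$. The preliminary DS estimator is
$$\hat T^{(1)}_{\rm DS}=T(\hat f)+\sum_j\frac6n\sum_{X\in\text{fold 1 of sample }j}\psi_j(X;\hat f).$$

**The corrections.** Take $g=\hat f$ in (2) and expand each $\Delta_j$. The terms of order $e=2,3$ become sums of integrals
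$$F_{\mathbf j\boldsymbol\lambda}=\int W\prod_{r=1}^eD_r,\qquad W=\partial_{\mathbf j}\nu(\hat f)\prod_r\pi_{\lambda_r},\qquad D_r=D_{j_r\lambda_r}.$$
The weight $W$ is known. The *plain* estimate of this integral replaces $D_r$ by $\tilde D_r=\tilde c^{(r)}_{j_r\lambda_r}-\hat c_{j_r\lambda_r}$.

We take $\hat F_{\mathbf j\boldsymbol\lambda}$ to be the plain estimate unless $e=3$, $s\le w/4$ and $\underline w_{\mathbf j}<v_{\mathbf j}/3$. In that case we use a *spectral* estimate, defined in Appendix C.2. It treats one factor as a matrix, learns its leading singular space from folds 4 and 5, and estimates only the part of the integral in that space.

Define $\varepsilon$ and $\Lambda$ by
$$\varepsilon=2^{-s\Lambda}=\max\{n^{-4s/(4s+w)},\ n^{-3s/(2s+\theta)}\},$$
and set
$$\hat T^{(1)}=\hat T^{(1)}_{\rm DS}+\sum_{e=2}^3\frac1{e!}\sum_{\mathbf j\text{ active}}\ \sum_{|\lambda_1|+\dots+|\lambda_e|\le\Lambda}\hat F_{\mathbf j\boldsymbol\lambda}.$$
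Let $\mathcal G$ be the event that every $\hat f_j$ takes values in $[B'/2,2B]$. Off $\mathcal G$, both preliminary estimators are set to zero. The final estimators $\hat T_{\rm DS}$ and $\hat T$ are their averages over the six cyclic shifts of the folds.

**Examples:** In Table 1 each block of variables has dimension $q$ unless stated otherwise. The *tetrahedron* is $\int f_1f_2f_3f_4$ with six blocks, one shared by each pair of densities.

| Functional | $w$ | $\theta$ | $\gamma$ for $s\le w/4$ |
|---|---|---|---|
| Shannon entropy or KL divergence on $[0,1]^d$ | $d$ | $2d/3$ | $4s/(4s+d)$ |
| $\int\sqrt{f_1(x,y)f_2(x,z)f_3(y,z)}$ | $2q$ | $4q/3$ | $2s/(2s+q)$ |
| Cycle of four or more bivariate densities | $q$ | $q/2$ | $4s/(4s+q)$ |
| Triangle | $q$ | $q$ | $3s/(2s+q)$ |
| Triangle with blocks of dimensions $3,4,4$ | $4$ | $7/2$ | $\min\{s/(s+1),\,6s/(4s+7)\}$ |
| Tetrahedron | $q$ | $q$ | $3s/(2s+q)$ |

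*Table 1: Overlaps and minimax exponents.*

## 4 Analysis

All upper bounds are uniform over $\Sigma$. We begin with the first order estimator.

**Theorem 1 (Convergence of the DS Estimator).** *The mean squared error of $\hat T_{\rm DS}$ is $O(n^{-4s/(2s+w)})$ if $s<w/2$, and $O(n^{-1})$ if $s>w/2$.*

The densities may have dimension much larger than $w$, so this does not follow from an $L_2$ bound on the pilot. We control the remainder in the cut norm instead. The same argument shows that terms of order four and above never matter, however many densities there are.

**Theorem 2 (Convergence and Asymptotic Normality of the Corrected Estimator).** *If $s\le w/4$, then $\mathbb E(\hat T-T(f))^2\le Cn^{-2\gamma}\log^8n$. If $s>w/4$, then $\mathbb E(\hat T-T(f))^2\le C/n$ and*
$$\sqrt n\,(\hat T-T(f))\ \xrightarrow{D}\ \mathcal N\Big(0,\sum_j\mathbb V_{f_j}[\psi_j(X;f)]\Big).$$

**Theorem 3 (Lower Bound).** *If $\nu$ is regular, then for all large $n$,*
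$$\inf_{\tilde T}\ \sup_{f_1,\dots,f_k\in\Sigma}\mathbb E(\tilde T-T(f))^2\ge c\,n^{-2\gamma}.$$

The rate therefore has up to two elbows. The exponent is $1/2$ for $s\ge w/4$. It is $4s/(4s+w)$ for $\theta-3w/4\le s\le w/4$, and $3s/(2s+\theta)$ for $s<\theta-3w/4$.

The two parts of $\theta_{\mathbf j}$ correspond to two ways of learning a cubic term. One can count triples of observations that nearly agree on their shared variables, which leads to $v_{\mathbf j}/3$. One can also recover the dominant structure of one factor, which leads to $\underline w_{\mathbf j}$. Theorem 3 shows that no other method does better.

We do not know how to compute the pilot in polynomial time, and the next result suggests that some such cost is unavoidable. In *noisy 3-XOR* one observes $m$ uniformly random triples from $N$ hidden signs. Each triple is labelled by the product of its signs, multiplied by an independent noise sign of mean $\delta$. The task is to distinguish this from uniformly random labels. It is conjectured that no polynomial-time algorithm does so when $N^{3/2}\le m\le N^3$ and $m\delta^2\le N^{3/2-\epsilon}$ for a fixed $\epsilon>0$ [9, Believed Hardness 2.1].

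**Theorem 4 (Polynomial-Time Rate for the Tetrahedron).** *Let $T$ be the tetrahedron, let $s<q/4$, and put $\gamma_{\rm p}=8s/(4s+3q)$, so that $\gamma_{\rm p}<\gamma$. A polynomial-time estimator has mean squared error $O(n^{-2\gamma_{\rm p}}\log^8n)$. Under the conjecture, none has worst-case mean squared error $O(n^{-2\gamma'})$ with $\gamma'>\gamma_{\rm p}$.*

The error bounds also hold when the $f_j$ are marginals of one density, since one sample can be split into $k$ parts. Appendix F gives an example of this kind with a matching lower bound.

## 5 Comparison with Other Approaches

The rates in [2–6], and the adaptive versions in [10], concern densities on a common space. There $w=d$ and $\theta\le2d/3$, so the third term of $\gamma$ never appears. Later work on divergences relaxes the tail conditions [11] or assumes smoothness only of the density ratio [12], again on a common space. Debiasing theory for general smooth functionals [13] expresses its bounds through an ambient norm and an effective dimension. Slower rates also arise in [7], where they are caused by a rough covariate density. Here all densities are equally smooth and bounded below. We know of no earlier determination of the rate for partial overlaps, even for the triangle.

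Several of our tools come from the study of random graphs. The pilot is a minimum distance estimator in the style of Yatracos [14]. Its norm generalises the cut norm of Frieze and Kannan [15], which was used for graphon estimation in [16]. Our remainder bound is an analogue of the counting lemma for linear hypergraphs [17]. The spectral step and its threshold are modelled on the bipartite block model [18, 19]. The lower bound uses the information percolation method of Polyanskiy and Wu [20] and Abbe and Boix-Adserà [21]. The use of 3-XOR as a barrier for tensor problems follows Barak and Moitra [22].

## 6 Conclusion

For regular integrands, the minimax exponent of (1) is determined by the overlaps of pairs and triples of densities. Four densities can already introduce a computational obstacle. Our bounds differ by a logarithmic factor when $s\le w/4$, and the estimator needs the parameters of $\Sigma$. The exact logarithm, adaptation, and the polynomial-time exponent of a general overlap pattern remain open.

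# Appendix

## A Auxiliary Results

We identify a point of the cube with its binary digits. Under Lebesgue measure these are independent fair bits.

**Lemma 5 (Multilinear Variance).** *Let $A_1,\dots,A_e$ be finite sets of bits. Let $E_1,\dots,E_e$ be independent random functions, with $E_r$ depending only on the bits in $A_r$. Suppose that $\mathbb E(\int uE_r)^2\le\kappa\|u\|_2^2$ for all $u$. Then for every $W\in L_2$,*
$$\mathbb E\Big(\int W\prod_rE_r\Big)^2\le\kappa^e\,2^{\sum_r|A_r|-|\bigcup_rA_r|}\,\|W\|_2^2.$$

*Proof.* In the Walsh basis the integral is $\sum_{U_r\subseteq A_r}\hat W(U_1\triangle\cdots\triangle U_e)\prod_r\hat E_r(U_r)$. The second moment matrix of the products is a Kronecker product of matrices of norm at most $\kappa$. So the left side is at most $\kappa^e\sum\hat W(U_1\triangle\cdots\triangle U_e)^2$. Symmetric difference is an $\mathbb F_2$-linear map onto the subsets of $\bigcup_rA_r$, so each fibre has $2^{\sum|A_r|-|\bigcup A_r|}$ elements. Apply Parseval's identity. ∎

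The hypothesis holds with $\kappa=C/n$ for $\tilde c^{(r)}_{j\lambda}-c_{j\lambda}$. Indeed, $\int u\,\tilde c^{(r)}_{j\lambda}$ is the sample mean of $\bar u\pi_\lambda$, where $\bar u$ is the average of $u$ over each cube, and $f_j\le B$.

We also use two known results. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 6 (Matrix Bernstein; from [23, Theorem 1.6]).** *Let $Z$ be a random matrix with dimensions polynomial in $n$. Suppose that $\|Z\|\le b$, and that $\|\mathbb EZZ^\top\|$ and $\|\mathbb EZ^\top Z\|$ are at most $V$. Let $\bar Z$ be the mean of $n/6$ independent copies. For each fixed $p$, with probability at least $1-n^{-p}$,*
$$\|\bar Z-\mathbb EZ\|\le C_p\log n\,\big(\sqrt{V/n}+b/n\big).$$

**Lemma 7 (Erasure Comparison; [20, Theorem 3 and Remark 3]).** *Let $\sigma,\xi_1,\dots,\xi_m$ be signs with any joint law. Let $Y_i$ be $\xi_i$ times an independent sign of mean $\delta$. Let $\tilde Y_i$ equal $\xi_i$ with probability $\delta^2$ and be erased otherwise, independently. Then $I(\sigma;Y)\le I(\sigma;\tilde Y)$.*

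## B Analysis of the Pilot and the DS Estimator

Put $\rho=\sum_{j,\lambda}\|D_{j\lambda}\|_\infty$.

**Lemma 8 (Pilot).** *For $|\lambda|=\ell$,*
$$\|D_{j\lambda}\|_\infty\le C2^{-s\ell},\qquad \|D_{j\lambda}\pi_\lambda\|_{(j)}\le C\|D_{j\lambda}\|_{(j)},\qquad \mathbb E\|D_{j\lambda}\|_{(j)}^2\le C\min\{2^{-2s\ell},2^{w\ell}/n\}.$$
*Moreover $\rho\le C$, and $\mathbb P(\rho>t)\le C_t/n$ for each $t>0$. In particular $\mathbb P(\mathcal G^c)\le C/n$.*

*Proof.* The first bound holds by construction. Let $g$ be a step function of level $\ell$. Write $x=2^{-\ell}(i+\omega)$, with $i$ an integer vector and $\omega\in[0,1)^{S_j}$. For fixed $\omega$, the function $\pi_\lambda$ is constant and each $u_A$ is a function of $i_A$. Averaging over $\omega$ gives $\|g\pi_\lambda\|_{(j)}\le C\|g\|_{(j)}$.

The same averaging shows that the supremum defining $\|g\|_{(j)}$ can be restricted to step functions $u_A$ of level $\ell$. By multilinearity they can be taken $\pm1$-valued. There are at most $\exp(C2^{w\ell})$ such choices. For each, the integral against $\tilde c^{(0)}_{j\lambda}-c_{j\lambda}$ is a centred mean of bounded variables. Hoeffding's inequality and a union bound give $\mathbb E\|\tilde c^{(0)}_{j\lambda}-c_{j\lambda}\|_{(j)}^2\le C2^{w\ell}/n$.

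If $2^\ell\le n^{1/(2s+w)}$, then $c_{j\lambda}$ is a candidate in the minimisation, so $\|D_{j\lambda}\|_{(j)}\le2\|\tilde c^{(0)}_{j\lambda}-c_{j\lambda}\|_{(j)}$. For larger $\ell$ the stated minimum is $2^{-2s\ell}$, and the first bound suffices.

Finally, $\mathcal A_j$ contains the singletons, so indicators of cubes are test functions. Hence $\|D_{j\lambda}\|_\infty\le2^{d\ell}\|D_{j\lambda}\|_{(j)}$. The levels above some $\ell_0(t)$ contribute at most $t/2$ to $\rho$, and Chebyshev's inequality handles the finitely many others. The last claim follows from $\|f_j-\hat f_j\|_\infty\le C\rho$. ∎

**Lemma 9 (Remainder).** *On $\mathcal G$, for $e\in\{2,4\}$ and $g=\hat f$,*
$$|R_e|\le C\sum_{j,\lambda}\|D_{j\lambda}\|_{(j)}\min\{\rho,2^{-s|\lambda|}\}^{e-1}.$$

*Proof.* By Taylor's formula it suffices to bound $\int\partial_{\mathbf j}\nu(\hat f+t\Delta)\prod_r\Delta_{j_r}$ uniformly in $t\in[0,1]$, for active $\mathbf j$ of length $e$. Expand each $\Delta_{j_r}$. In each resulting term, single out a factor $D_{j\lambda}\pi_\lambda$ of lowest level.

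The function $\partial_{\mathbf j}\nu$ depends only on those arguments $y_i$ for which $(i,j)$ is active. On $[B'/2,2B]^k$ it agrees with a smooth periodic function of those arguments. Its Fourier series writes it as a sum of products of univariate functions bounded by one, with absolutely summable coefficients. The other factors of the term also come from indices $i$ with $(i,j)$ active.

Now fix the variables outside $S_j$. For each Fourier product, the multiplier of $D_{j\lambda}\pi_\lambda$ is a product of bounded functions of the variables $x_A$, $A\in\mathcal A_j$. So the term is at most $C\|D_{j\lambda}\|_{(j)}$ times the supremum norms of the other $D$'s. Summing each of these over the levels at least $|\lambda|$ gives the claim. ∎

Lemmas 8 and 9 and Minkowski's inequality give
$$\big(\mathbb ER_e^21_{\mathcal G}\big)^{1/2}\le C\sum_{\ell\ge0}\min\{2^{-s\ell},2^{w\ell/2}n^{-1/2}\}\,2^{-(e-1)s\ell}. \tag{3}$$

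*Proof of Theorem 1.* On $\mathcal G$, the error of $\hat T^{(1)}_{\rm DS}$ is $-R_2$ plus centred sample means of bounded functions. For $e=2$, the sum in (3) is $O(n^{-2s/(2s+w)})$ if $s<w/2$ and $O(n^{-1/2})$ if $s>w/2$. Since $T$ is bounded on $\Sigma$, the event $\mathcal G^c$ adds $O(1/n)$ to the mean squared error. Averaging over shifts does not increase the bound. ∎

## C Analysis of the Corrected Estimator

The definition of $\varepsilon$ and $\Lambda$ gives
$$2^{w\Lambda/2}\le n^2\varepsilon^2,\qquad 2^{\theta\Lambda}\le n^3\varepsilon^2. \tag{4}$$
If $s\le w/4$, then $\varepsilon=n^{-\gamma}$ and $n\varepsilon^2\ge1$. If $s>w/4$, then $\varepsilon=n^{-4s/(4s+w)}\ge n^{-3s/(2s+w)}$, so the second inequality also holds with $w$ in place of $\theta$.

In C.1 and C.2 we condition on fold 0, assume $\mathcal G$, and fix one retained term $F$. Write $\ell_r=|\lambda_r|$ and $\delta_r=2^{-s\ell_r}$. We index overlaps by position in $\mathbf j$, so that $w_{12}$ means $w_{j_1j_2}$.

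Both $D_r$ and $E_r=\tilde D_r-D_r$ depend only on the set $A_r$ of the first $\ell_r$ bits of the coordinates in $S_{j_r}$. Put
$$v(J)=\sum_{r\in J}|A_r|-\Big|\bigcup_{r\in J}A_r\Big|,$$
and note that $|A_r\cap A_{r'}|=w_{rr'}\min\{\ell_r,\ell_{r'}\}$.

### C.1 The Plain Estimate

The error is a sum, over nonempty $J\subseteq\{1,\dots,e\}$, of the components $\int W\prod_{r\notin J}D_r\prod_{r\in J}E_r$. By Lemma 5, component $J$ has second moment at most
$$C\,2^{v(J)}n^{-|J|}. \tag{5}$$
For $|J|=1$ this is $C/n$. For $|J|=2$ we have $v(J)\le w\Lambda/2$. For $|J|=3$, order the levels so that $\ell_1\ge\ell_2\ge\ell_3$. Then
$$v(J)=v_{\mathbf j}\ell_3+w_{12}(\ell_2-\ell_3)\le\max\{v_{\mathbf j}/3,\ w/2\}\,\Lambda,$$
because $3\ell_3+2(\ell_2-\ell_3)\le\Lambda$. The plain estimate of a cubic term is used only if $v_{\mathbf j}/3\le\theta$ or $s>w/4$. So by (4), every component with $|J|\ge2$ has second moment at most $C\varepsilon^2$.

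### C.2 The Spectral Estimate

Here $s\le w/4$. Relabel the three positions so that $(w_{12}+w_{13})/2=\underline w_{\mathbf j}\le\theta$.

Let $a$, $b$ and $t$ denote the bits in $(A_1\cap A_2)\setminus A_3$, in $(A_1\cap A_3)\setminus A_2$ and in $A_1\cap A_2\cap A_3$. They take $N_a$, $N_b$ and $N_t$ values. Exchanging positions 2 and 3 if necessary, assume $N_a\le N_b$. Let $z$ consist of $t$ and all bits outside $A_1$. Then $D_2$ is a function of $(a,z)$, and $D_3$ is a function of $(b,z)$.

For a function $g$ of the bits $A_1$, let $M_z(g)$ be the $N_a\times N_b$ matrix whose $(a,b)$ entry is $(N_aN_b)^{-1/2}$ times the average of $Wg$ given $(a,b,z)$. Put $\vec g_2=N_a^{-1/2}(g_2(a,z))_a$ and $\vec g_3=N_b^{-1/2}(g_3(b,z))_b$. Then
$$\int Wg_1g_2g_3=\int\vec g_2^{\,\top}M_z(g_1)\vec g_3\,dz.$$
For a large constant $C_1$, set
$$\eta^2=\frac{N_t\sqrt{N_aN_b}}n,\qquad \tau=\frac{\varepsilon}{\delta_2\delta_3},\qquad \bar\tau=C_1\tau\log n.$$

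Let $M'$ and $M''$ be the versions of $M_z(\tilde D_1)$ computed from folds 4 and 5. Let $\Pi_z$ project onto the eigenvectors of the symmetric part of $M'M''^\top$ with eigenvalue above $6\bar\tau^2$. Replace $\Pi_z$ by zero if its rank exceeds $(\delta_1/\tau)^2$. The spectral estimate is
$$\hat F=F_\Pi(\tilde D_1,\tilde D_2,\tilde D_3),\qquad F_\Pi(g_1,g_2,g_3)=\int\vec g_2^{\,\top}\Pi_zM_z(g_1)\vec g_3\,dz.$$

**Lemma 10.** *We have $\eta\le\tau\le1$.*

*Proof.* A retained term has $\varepsilon\le\delta_1\delta_2\delta_3$, so $\tau\le1$. Next, $n(\eta\delta_2\delta_3)^2=2^{\Phi(\boldsymbol\ell)}$, where
$$\Phi(\boldsymbol\ell)=\tfrac12w_{12}\min\{\ell_1,\ell_2\}+\tfrac12w_{13}\min\{\ell_1,\ell_3\}-2s(\ell_2+\ell_3).$$
With $I_y=\{r:\ell_r>y\}$, we have $\Phi(\boldsymbol\ell)=\int_0^\infty\Phi(1_{I_y})\,dy$ and $\int_0^\infty|I_y|\,dy\le\Lambda$.

The ratio $\Phi(1_I)/|I|$ is at most $w/4-s$ for $I=\{1,2\}$ or $\{1,3\}$. It is at most $(\theta-4s)/3$ for $I=\{1,2,3\}$, and at most $0$ for the other nonempty sets. By (4),
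$$2^{\Phi(\boldsymbol\ell)}\le\max\{1,\ 2^{w\Lambda/4}\varepsilon,\ 2^{\theta\Lambda/3}\varepsilon^{4/3}\}\le n\varepsilon^2.$$
This is $\eta\le\tau$. ∎

**Lemma 11.** *For each $z$, with probability at least $1-1/n$, we have $\|(I-\Pi_z)M_z(D_1)\|^2\le18\bar\tau^2$.*

*Proof.* Write $M=M_z(D_1)$, $H'=M'-M$ and $H''=M''-M$. Each of $H',H''$ is a centred sample mean of matrices
$$Z=\zeta\,N_t\sqrt{N_aN_b}\;1\{t(X)=t\}\,\mathbf e_{a(X)}\mathbf e_{b(X)}^\top,\qquad|\zeta|\le C.$$
Each value of $(a(X),b(X),t(X))$ has probability at most $B/(N_aN_bN_t)$. So for a fixed matrix $K$ with $N_b$ rows,
$$\mathbb E\,ZKK^\top Z^\top\preceq CN_t\|K\|_F^2I,\qquad \mathbb E\,K^\top Z^\top ZK\preceq CN_tN_aK^\top K.$$
Lemma 6 then gives, for $H\in\{H',H''\}$,
$$\|HK\|\le C\log n\Big(\sqrt{N_t/n}\,\max\{\|K\|_F,\sqrt{N_a}\|K\|\}+\eta^2\max_b\|K^\top\mathbf e_b\|\Big).$$
We apply this as follows, using $N_tN_a/n\le\eta^2\le1$.

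- Let the columns of $K_0$ be an orthonormal basis of the row space of $M$. There are at most $N_a$ of them, so $\|H'K_0\|$ and $\|H''K_0\|$ are at most $C\eta\log n$.
- Taking $K=\mathbf e_b$ for each $b$ gives $\max_b\|H''\mathbf e_b\|\le C\eta\log n$.
- Taking $K=I$ gives $\|H''\|\le C(\sqrt{N_tN_b/n}+\eta^2)\log n$.
- Condition on $H''$ and take $K=H''^\top$, which has $N_a$ columns. The two preceding bounds give $\|H'H''^\top\|\le C\eta^2\log^2n$.

There are polynomially many applications, so all hold together with probability at least $1-1/n$. By Lemma 10, if $C_1$ is large then every unit vector $u$ satisfies
$$\big|u^\top M'M''^\top u-\|M^\top u\|^2\big|\le2\bar\tau\|M^\top u\|+\bar\tau^2\le\tfrac12\|M^\top u\|^2+3\bar\tau^2.$$
On the span of the selected eigenvectors this gives $\|M^\top u\|^2\ge2\bar\tau^2$. The span therefore has dimension at most $\|M\|_F^2/(2\bar\tau^2)$. Since $\|M\|_F\le C\delta_1$, this is at most $(\delta_1/\tau)^2$, and $\Pi_z$ is not replaced by zero. On the orthogonal complement the same inequality gives $\|M^\top u\|^2\le18\bar\tau^2$. ∎

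**Lemma 12.** *The spectral estimate satisfies $\mathbb E(\hat F-F)^2\le C\varepsilon^2\log^2n$.*

*Proof.* We have $\|\vec D_2\|\le C\delta_2$, $\|\vec D_3\|\le C\delta_3$ and $\|M_z(D_1)\|\le C$. Lemma 11, Jensen's inequality and Fubini's theorem give
$$\mathbb E\big(F_\Pi(D_1,D_2,D_3)-F\big)^2\le C\delta_2^2\delta_3^2(\bar\tau^2+1/n)\le C\varepsilon^2\log^2n.$$

Now condition on folds 4 and 5, and expand $\hat F-F_\Pi(D_1,D_2,D_3)$ into components $J$ as in C.1. Let $\Pi$ act on functions by applying $\Pi_z$ in the variable $a$. It is an orthogonal projection of $L_2$, and $g_3$ does not depend on $a$. Hence
$$F_\Pi(g_1,g_2,g_3)=\int(\Pi g_2)\,Wg_1g_3=\int\Pi(Wg_1)\,g_2g_3.$$
If $2\notin J$, apply Lemma 5 to the first expression. If $1\notin J$, apply it to the second. In both cases the weight has bounded $L_2$ norm, so (5) holds.

If $\{1,2\}\subseteq J$, introduce a new copy $a'$ of the bits $a$, and regard $g_2$ as a function of $(a',z)$. Then $F_\Pi=\int W'g_1g_2g_3$ with $W'=N_a(\Pi_z)_{a'a}W$. We have $\|W'\|_2^2\le C\max_z\operatorname{rank}\Pi_z$, and the change reduces $v(J)$ by $\log_2N_a$. So (5) holds with the extra factor $\max_z\operatorname{rank}\Pi_z/N_a\le1$.

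All components with $|J|\le2$ therefore have second moment $O(\varepsilon^2)$. For $|J|=3$, put $m=\ell_1+\ell_2+\ell_3$. Then
$$v(J)-\log_2N_a=|A_1\cap A_3|+|A_2\cap A_3|\le w\,\frac{2\ell_1+\ell_3}3+w\,\frac{2\ell_2+\ell_3}3=\frac{2wm}3.$$
The rank is at most $(\delta_1/\tau)^2=2^{-2sm}\varepsilon^{-2}$. So the second moment is at most $C2^{(2w/3-2s)m}\varepsilon^{-2}n^{-3}$.

This bound is monotone in $m\in[0,\Lambda]$. At $m=0$ it is $O(\varepsilon^2)$, because $n\varepsilon^2\ge1$. At $m=\Lambda$, by (4), it is at most $C(n\varepsilon)^{8/3}n^{-3}\le C\varepsilon^2$. ∎

### C.3 Proof of Theorem 2

As before, $\mathcal G^c$ has probability $O(1/n)$ and adds $O(1/n)$ to the mean squared error. We work on $\mathcal G$. Since $|F_{\mathbf j\boldsymbol\lambda}|\le C2^{-s\sum\ell_r}$, the omitted terms sum to $O(\varepsilon\log^2n)$. There are $O(\log^3n)$ retained terms.

Suppose $s\le w/4$. By C.1 and Lemma 12, each retained term has root mean squared error $O(\varepsilon\log n)$. The first order term has error $O(n^{-1/2})$. By (3), $R_4$ contributes
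$$O\big((n^{-1/2}+n^{-4s/(2s+w)})\log n\big)=O(\varepsilon\log n).$$
Minkowski's inequality gives a total of $O(\varepsilon\log^4n)$.

Suppose $s>w/4$. The omitted terms and the components with $|J|\ge2$ total $O(\varepsilon\log^3n)=o(n^{-1/2})$ in root mean square.

For the components with $J=\{r\}$, fix the other indices and sum over $\lambda_r$. This sum runs over all indices up to some level $\ell$. It equals the centred sample mean of the $L_2$ projection onto $V_{\ell+1}$ of a function bounded by $C\prod_{r'\ne r}\|D_{r'}\|_\infty$. Summing over the other indices, these components have conditional root mean square at most $C\rho/\sqrt n$.

Replacing $\psi_j(\cdot;\hat f)$ by $\psi_j(\cdot;f)$ in the centred first order term also costs at most $C\rho/\sqrt n$. Finally, Lemma 9 gives
$$|R_4|\le C\rho\sum_{j,\lambda}\|D_{j\lambda}\|_{(j)}2^{-2s|\lambda|}.$$
The sum has root mean square $O(n^{-1/2})$, because $2s>w/2$.

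Since $\rho\le C$, the mean squared error is $O(1/n)$. Since $\rho\to0$ in probability, averaging over the six shifts gives
$$\hat T-T(f)=\frac1n\sum_j\sum_{X\in\text{sample }j}\psi_j(X;f)+o_P(n^{-1/2}).$$
The central limit theorem completes the proof. ∎

## D Proof of the Lower Bound (Theorem 3)

Fix a nonzero $\phi\in C_c^\infty(0,1)$ that is odd about $1/2$ and satisfies $|\phi|\le1$. Let $1/h$ be an integer, and put $\phi_A(x)=\prod_{i\in A}\phi(x_i/h\bmod1)$.

We use densities equal to $1+\delta\xi_I\beta$ on each cell $I$ of a grid of side $h$ in some of the coordinates. Here $\delta=c_0h^s$, the $\xi_I$ are signs, and $\beta$ is a product of functions $\phi_A$ that involves every grid coordinate and has mean zero on each cell. The derivatives of order $r$ of the perturbation are $O(\delta h^{-r})$. So these densities lie in $\Sigma$ when $c_0$ is small.

Consider several such densities, with $n$ draws from each. Let their signs $\xi$ be random and jointly distributed with a uniform sign $\sigma$. In the associated *erasure experiment*, each draw chooses a uniform cell of its density and reveals that cell's sign with probability $\delta^2$. Call a set of cells *informative* if its signs are not jointly independent of $\sigma$.

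**Lemma 13.** *Suppose the revealed set is informative with probability at most $1/8$, and the target takes a value $T_\sigma$ depending only on $\sigma$. Then every estimator has worst-case mean squared error at least $c(T_+-T_-)^2$.*

*Proof.* A draw can be generated in three steps. Choose a uniform cell $I$, choose a sign $Y$ with mean $\delta\xi_I$, and sample within $I$ from the density proportional to $1+Y\beta$. Condition on the chosen cells and apply data processing and Lemma 7. This gives $I(\sigma;\text{data})\le(\log2)/8$. By Pinsker's inequality, the laws of the data given $\sigma=\pm1$ have total variation distance at most $\sqrt{2I(\sigma;\text{data})}<1/2$. Le Cam's two-point argument finishes the proof. ∎

Densities not specified below are uniform.

**The second order term.** Take an active pair with $w_{ij}=w$, and put $\beta=\phi_{S_i\cap S_j}$. With independent uniform signs $u_I$, let
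$$g_1=1+\delta u_I\beta,\qquad g_2=1+\sigma\delta u_I\beta.$$
If $i\ne j$, set $f_i=g_1$ and $f_j=g_2$. If $i=j$, set $f_i=(g_1+g_2)/2$, whose sample can be simulated from samples of $g_1$ and $g_2$.

The values of $\beta$ are symmetrically distributed on each cell, so $T$ depends only on $\sigma$. Regularity and Taylor's theorem give $|T_+-T_-|\ge c\delta^2$ for small $\delta$.

A revealed set is informative only if some cell is revealed for both $g_1$ and $g_2$. This has probability at most $(n\delta^2)^2h^w$. With $1/h=\lceil n^{2/(4s+w)}\rceil$ it is at most $c_0^4$. Lemma 13 gives the bound $cn^{-8s/(4s+w)}$.

**The parametric term.** The preceding construction shows that $T$ is not constant on the convex class of tuples in $\Sigma$. Along some fixed segment in this class it therefore has a nonzero derivative at an interior point. Two points there at distance $c/\sqrt n$ have values of $T$ that differ by order $n^{-1/2}$. Since the densities are bounded below, the KL divergence between their sample laws is $O(c^2)$. Le Cam's argument gives the bound $c/n$.

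**The third order term.** We may assume $3s/(2s+\theta)<4s/(4s+w)$, which forces $\theta>3w/4$. A maximising active triple $(i,j,l)$ then has $v_{\mathbf j}>2w$. In any ordering of the triple,
$$v_{\mathbf j}=|S_i\cap(S_j\cup S_l)|+w_{jl}.$$
This would be at most $2w$ if $(i,i)$ were active, or if $S_i\cap S_j\subseteq S_l$. So the three indices are distinct, say $1,2,3$, and $\nu$ is affine in each of the three arguments. Also, the sets
$$\mathsf a=(S_1\cap S_2)\setminus S_3,\qquad\mathsf b=(S_1\cap S_3)\setminus S_2,\qquad\mathsf c=(S_2\cap S_3)\setminus S_1$$
are nonempty. Put $\mathsf t=S_1\cap S_2\cap S_3$. Let $a,b,c,t$ now index the cells in these four groups of coordinates, and let $N_a,N_b,N_c,N_t$ be their numbers.

Attach independent uniform signs to three families of vertices $(t,a)$, $(t,b)$ and $(t,c)$. Define
$$f_1=1+\delta\,u_{ta}u'_{tb}\,\phi_{\mathsf a}\phi_{\mathsf b}\phi_{\mathsf t}^2,\qquad
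f_2=1+\delta\,u_{ta}u''_{tc}\,\phi_{\mathsf a}\phi_{\mathsf c}\phi_{\mathsf t}^2,\qquad
f_3=1+\sigma\delta\,u'_{tb}u''_{tc}\,\phi_{\mathsf b}\phi_{\mathsf c}\phi_{\mathsf t}^2. \tag{6}$$
Each perturbation integrates to zero, and so does the product of any two distinct perturbations. As $\nu$ is affine in each argument,
$$T=\nu(\mathbf 1)+\sigma\delta^3\,\partial_{123}\nu(\mathbf 1)\int\phi_{\mathsf a}^2\phi_{\mathsf b}^2\phi_{\mathsf c}^2\phi_{\mathsf t}^6.$$
The last integral is a positive constant, so $|T_+-T_-|\ge c\delta^3$.

View a revealed cell of $f_r$ as an edge of type $r$ between its two vertices. Suppose every cycle of revealed edges has an even number of edges of type 3. Then some set of vertices has exactly the type 3 edges as its boundary in the revealed graph. Flipping the signs on that set has the same effect on the revealed data as flipping $\sigma$. So the revealed set is not informative.

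Consider a cycle with $m_r$ edges of type $r$. Its numbers of vertices in the three families are $(m_1+m_2)/2$, $(m_1+m_3)/2$ and $(m_2+m_3)/2$. If $m_3$ is odd, then all three $m_r$ are odd, and hence positive. For a given sequence of vertex families, the number of possible cycles is at most
$$N_t\,N_a^{(m_1+m_2)/2}N_b^{(m_1+m_3)/2}N_c^{(m_2+m_3)/2}.$$
A given edge of type 1 is revealed with probability at most $n\delta^2/(N_tN_aN_b)$, and similarly for the other types. Distinct edges must be revealed by distinct draws, so a union bound over draws shows that these bounds multiply. The expected number of such cycles is thus at most $N_t\mu_1^{m_1}\mu_2^{m_2}\mu_3^{m_3}$, where
$$\mu_1=\frac{n\delta^2}{N_t\sqrt{N_aN_b}},\qquad\mu_2=\frac{n\delta^2}{N_t\sqrt{N_aN_c}},\qquad\mu_3=\frac{n\delta^2}{N_t\sqrt{N_bN_c}}.$$

Take $1/h=\lceil n^{1/(2s+\theta)}\rceil$, so that $n\delta^2h^\theta\le c_0^2$. Since $\theta\le\underline w_{\mathbf j}$, each $\mu_r$ is at most $c_0^2$. Since $3\theta\le v_{\mathbf j}$,
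$$N_t\mu_1\mu_2\mu_3=(n\delta^2)^3h^{v_{\mathbf j}}\le c_0^6.$$
There are at most $3^m$ sequences of length $m$. So the revealed set is informative with probability at most $\sum_{m\ge3}(3c_0^2)^m$, which is below $1/8$ for small $c_0$. Lemma 13 gives the bound $c\delta^6\asymp n^{-6s/(2s+\theta)}$. ∎

## E Proof of Theorem 4

**Upper bound.** In this proof put $\varepsilon=2^{-s\Lambda}=n^{-\gamma_{\rm p}}$. Expand $T=\sum_{\boldsymbol\lambda}\int\prod_{j=1}^4c_{j\lambda_j}\pi_{\lambda_j}$ and omit the terms with $\sum\ell_j>\Lambda$, at a cost of $O(\varepsilon\log^3n)$. In the remaining $O(\log^4n)$ terms, replace each $c_{j\lambda_j}$ by its empirical version. The integrands are piecewise polynomials on grids of polynomial size, so this takes polynomial time.

A component with $|J|=e$ has
$$v(J)=q\sum_{\{i,j\}\subseteq J}\min\{\ell_i,\ell_j\}\le q(e-1)\Lambda/2.$$
The inequality $2^{q(e-1)\Lambda/2}\le n^e\varepsilon^2$ holds at $e=1$ because $\gamma_{\rm p}<1/2$, and is an equality at $e=4$. Both sides are log-linear in $e$, so it holds in between. By Lemma 5 each term has mean squared error $O(\varepsilon^2)$, and the bound follows.

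**Hardness.** Suppose a polynomial-time estimator has exponent $\gamma'>\gamma_{\rm p}$. We can choose $\chi$ with
$$\max\{4s/\gamma',\ 3q/2\}<\chi<2s+3q/2.$$
Put $N=6h^{-q}$, $\delta=c_0h^s$, $n=\lceil h^{-\chi}\rceil$ and $m=100n$. As $h\to0$, we have $N^{3/2}\le m\le N^3$ and $m\delta^2\le N^{3/2-\epsilon}$ for some $\epsilon>0$.

Identify the $N$ hidden signs with the cells of the six blocks. With probability at least $1/36$, a random triple has one member in each block of $f_j$. It then specifies a uniform cell of $[0,1]^{S_j}$, with a label $Y$. Draw a point of that cell from the density proportional to $1+Y\phi_{S_j}$. With probability tending to one, this yields $n$ independent draws for each $j$.

With random labels, all four densities are uniform and $T=1$. With planted labels, $f_j=1+\delta\xi_I\phi_{S_j}$, where $\xi_I$ is the product of three hidden signs. A product of one, two or three of these perturbations contains some block exactly once, so it integrates to zero. In the product of all four, every sign is squared. Hence $T=1+\delta^4(\int\phi^2)^{6q}$.

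Since $n^{-\gamma'}=o(\delta^4)$, the estimator distinguishes the two cases with probability tending to one. This contradicts the conjecture. ∎

## F An Illustrative Example: The Kirkwood Constant

Let $p\in\Sigma$ be the density of $(X,Y,Z)$, where each block has dimension $q$. The Kirkwood approximation to $p$ and its total mass are
$$\tilde p=\frac{p_{XY}\,p_{XZ}\,p_{YZ}}{p_X\,p_Y\,p_Z},\qquad\mathcal K(p)=\int\tilde p.$$
This constant separates the interaction information from a divergence:
$$I(X;Y\mid Z)-I(X;Y)=\mathrm{KL}(p\,\|\,\tilde p/\mathcal K)-\log\mathcal K.$$

**Corollary 14.** *From $n$ draws of $(X,Y,Z)$, the minimax rate for $\mathcal K(p)$ is $n^{-\min\{1/2,\ 3s/(2s+q)\}}$. This holds up to a factor $\log^4n$ when $s\le q/4$, and up to constants otherwise.*

*Proof.* The constant has the form (1) in six marginals, each of which lies in $\Sigma$. The integrand is linear in each bivariate marginal, so $w=q$. The three bivariate marginals give $\theta=q$. Split the sample into six parts and apply Theorem 2.

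For the lower bound, take $p=(f_1+f_2+f_3)/3$, with the $f_j$ from (6) and $\mathsf t$ empty. A sample from $p$ can be simulated from samples of the $f_j$. The marginals $p_X,p_Y,p_Z$ are uniform, and the bivariate marginals are $1+(f_j-1)/3$. Hence $\mathcal K(p)=1+c\sigma\delta^3$ with $c>0$, and Appendix D gives the rate $n^{-3s/(2s+q)}$. Since $\mathcal K$ is not constant, the parametric bound follows as before. ∎
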